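# The Mean of a Gaussian with Unknown Covariance Survives a Fraction min{1/2, 1 − √(d/n)} of Outliers, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimation begins with the question of how many observations an adversary can replace before the rest become useless. For the mean of $n$ points in $d$ dimensions with unknown covariance, the classical high-breakdown estimators tolerate a fraction $(1-d/n)/2$, while the general upper bound is $1/2$. We close this gap for Gaussian data with $d$ proportional to $n$. The threshold is $\min\{1/2,\,1-\sqrt{d/n}\}$. Below it, an affine equivariant estimator has Mahalanobis error bounded independently of the dimension, with probability $1-e^{-n}$. Above it, *every* estimator, equivariant or not, can be made to suffer arbitrarily large error with probability bounded away from zero. Equivalently, an outlier fraction $\varepsilon<1/2$ requires asymptotically exactly $d/(1-\varepsilon)^2$ samples, which is never more than $4d$. Both directions come from asking what information survives when a subsample is whitened.

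## 1. Introduction

The breakdown value of an estimator is the smallest fraction of a sample whose replacement can move the estimate arbitrarily far (Donoho & Huber, 1983). When the covariance of the data is unknown, a location estimator is usually required to be affine equivariant, or else to be accurate in Mahalanobis distance.

No translation equivariant estimator has breakdown value above $\lfloor (n+1)/2\rfloor/n$. The standard affine equivariant high-breakdown estimators attain $\lfloor (n-d+1)/2\rfloor/n$, which is optimal for estimating the *covariance* (Davies, 1987; Lopuhaä & Rousseeuw, 1991; Tyler, 1994). How much of this loss in $d$ is necessary for the *mean* is a long-standing question. Rousseeuw (2005) discusses it, and proves the covariance bound for location under an additional restriction on the estimator. Without that restriction, half of the data can be tolerated at certain samples (Davies & Gather, 2005) and in fixed dimension (Zuo, 2004). Work on high dimensional error rates (Chen et al., 2018; Zhu et al., 2020; Diakonikolas & Kane, 2023) assumes that $n/d$ is sufficiently large.

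When $d/n\to\gamma\in(0,1)$, these results place the threshold between $(1-\gamma)/2$ and $1/2$, and we know of no better bounds. We show that it equals

$$\varepsilon^\star(\gamma)=\min\{1/2,\;1-\sqrt\gamma\}.$$

This is strictly above the lower end for every $\gamma$, and strictly below the upper end for $\gamma>1/4$.

### 1.1. The Mean Tolerates More Outliers Than the Covariance

Our starting point is an idea of Wadia et al. (2021), developed to study generalization in neural networks. They showed that isotropy makes a procedure depend on its data only through a second moment matrix, and that whitening reduces the Gram matrix to a projection. For at most $d$ generic points this projection is the identity, and carries no information.

In a corrupted sample there may be several candidates for the clean subsample. Two candidates sharing substantially more than $d$ points must have comparable covariances. Two that share fewer need not, since their common part is trivial after whitening. This is the origin of the value $(1-\gamma)/2$.

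The mean needs less. It suffices that the affine spans of the overlaps have a common point that can be written with small weights. We prove that such a point exists whenever the outlier fraction is below $\varepsilon^\star$. The counting step is the Johnson bound from coding theory (Johnson, 1962). The use of a maximal packing of plausible subsamples follows arguments in list-decodable estimation (Steinhardt et al., 2018).

### 1.2. Beyond the Threshold, No Estimator Succeeds

For the converse we build one dataset containing several large subsamples. Each lies close to a hyperplane, and the hyperplanes have no common point. Point masses at the vertices of a simplex give a classical example of this kind for equivariant estimators (Davies & Gather, 2005). See also Chen & Cherapanamjeri (2023) for barriers to equivariant estimation with heavy tails.

Here each subsample must in addition pass for a Gaussian sample, and the estimator is unrestricted. We hide the overlaps by a random rotation, in the spirit of hidden-direction lower bounds (Diakonikolas et al., 2017). We then apply the second moment method for planted models (see, e.g., Perry et al., 2018).

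## 2. The Threshold and the Role of Second Moments

Let $X\in\mathbb R^{d\times n}$ have independent $N(\mu,\Sigma)$ columns, with $\mu$ and $\Sigma\succ0$ unknown. A *corruption* of $X$ is a matrix $Y$ that differs from $X$ in at most $m$ columns. An *adversary* is a possibly randomized rule that chooses a corruption, knowing $X$, $\mu$ and $\Sigma$. An estimator is a Borel map $T:\mathbb R^{d\times n}\to\mathbb R^d$, and its error is

$$\|T(Y)-\mu\|_\Sigma=|\Sigma^{-1/2}(T(Y)-\mu)|.$$

It is *affine equivariant* if it commutes with invertible affine maps of $\mathbb R^d$. Throughout, $d$ and $m$ depend on $n$, with $d/n\to\gamma\in(0,1)$ and $m/n\to\varepsilon\in(0,1)$.

### 2.1. The Error Jumps from Bounded to Unbounded at $\varepsilon^\star$

**Theorem 2.1.1.**

*(a) If $\varepsilon<\varepsilon^\star(\gamma)$, there is a constant $C=C(\gamma,\varepsilon)$ and, for all large $n$, an affine equivariant estimator $T$ with the following property. For every $\mu$ and $\Sigma$, with probability at least $1-e^{-n}$, every corruption $Y$ satisfies $\|T(Y)-\mu\|_\Sigma\le C$.*

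*(b) If $\varepsilon>\varepsilon^\star(\gamma)$, there is a constant $p=p(\gamma,\varepsilon)>0$ such that the following holds for all large $n$. For every estimator $T$ and every $R>0$, there are $\mu$, $\Sigma$ and an adversary for which $\Pr(\|T(Y)-\mu\|_\Sigma>R)\ge p$.*

Constant error is the best possible order in (a), since the minimax error is of order $\sqrt\gamma$ even without outliers. In terms of the classical breakdown value, the theorem reads as follows.

**Corollary 2.1.2.** *Let $n$ be large and $X$ be Gaussian. If $\varepsilon<\varepsilon^\star$, some affine equivariant location estimator has breakdown value above $\varepsilon$ at $X$ with probability at least $1-e^{-n}$. If $\varepsilon>\varepsilon^\star$, every such estimator has breakdown value at most $\varepsilon$ at $X$ with probability at least $p$.*

*Proof.* The first claim is (a) with $m=\lceil\varepsilon n\rceil$. For the second, take $m=\lfloor\varepsilon n\rfloor$ and let $b(X)$ be the supremum of the error over all corruptions. This function is Lebesgue measurable, because its strict superlevel sets are projections of Borel sets. By equivariance its law does not depend on $(\mu,\Sigma)$. Part (b) gives $\Pr(b(X)>R)\ge p$ for every $R$, and hence $\Pr(b(X)=\infty)\ge p$. ∎

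### 2.2. Weighted Averages Depend on a Subsample Only Through Its Second Moments

Put $k=d+1$, and lift each observation to $\xi_i=(1,Y_i)\in\mathbb R^k$. We call the added coordinate of a vector in $\mathbb R^k$ its *height*. For $A\subseteq[n]$, let $\Xi_A$ have columns $\xi_i$, $i\in A$, and define

$$F_A=\frac1n\Xi_A\Xi_A^\top,\qquad E_A=\Big\{\frac{1}{\sqrt n}\,\Xi_Aw:\ |w|\le1\Big\}=F_A^{1/2}\mathbb B, \tag{1}$$

where $\mathbb B$ is the unit ball of $\mathbb R^k$. If $A\subseteq S$, then $E_A\subseteq E_S$.

An invertible affine map of the data acts on all of these ellipsoids by one invertible linear map, which preserves height. Inclusions between the ellipsoids, and the heights attained in their intersections, therefore survive whitening. For subsets of $S$, they are functions of the whitened Gram matrix

$$\hat K_S=\Xi_S^\top(\Xi_S\Xi_S^\top)^{+}\Xi_S .$$

The lifted vectors are not isotropic, because their height is constant. But only second moments enter Eq. 1, and this lets us replace them by isotropic vectors. Let $G\in\mathbb R^{k\times n}$ have independent standard Gaussian entries, and define $\tilde E_A$ as in Eq. 1 with $G_A$ in place of $\Xi_A$.

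**Lemma 2.2.1.** *Let $n\ge2$, and let $Y=X$ have independent $N(0,I)$ columns. Fix $A_1,\dots,A_s\subseteq[n]$. Let $\mathcal P$ be a measurable property of $s$-tuples of centered ellipsoids that is preserved when the ellipsoids are enlarged. Then*

$$\Pr\big((E_{A_l})_l\text{ fails }\mathcal P\big)\le 4^d(10n)^{2^s}\,\Pr\big((\tilde E_{A_l})_l\text{ fails }\mathcal P\big).$$

The proof is in Appendix A.

## 3. Estimation Below the Threshold

In this section $\varepsilon<\varepsilon^\star$, so that $\alpha=1-\varepsilon$ exceeds both $1/2$ and $\sqrt\gamma$. Put $h=n-m$, and fix the positive constants

$$\Delta=\frac{\alpha^2-\gamma}{2},\qquad \beta=\frac{\alpha(2\alpha-1)}{2},\qquad r_0=\Big\lceil\frac2\Delta\Big\rceil,\qquad \delta=\min\Big\{\frac\Delta2,\ \frac{\beta}{4r_0},\ \frac\gamma2\Big\}.$$

For large $n$,

$$\frac{h^2}{n}\ge k+\Delta n,\qquad \frac{h(2h-n)}{n}\ge\beta n. \tag{2}$$

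### 3.1. Candidate Subsamples Have Large Total Overlap

Call $A\subseteq[n]$ *large* if $|A|\ge k+\delta n$, and *small* otherwise. By Eq. 2, sets of size $h$ are large.

**Definition 3.1.1.** A list $A_1,\dots,A_s$ of small sets, with $1\le s\le r_0$, is *admissible* if

$$\sum_{l=1}^s|A_l|\ge(s-1)k+\beta n .$$

This is the dimension count under which $s$ subspaces of $\mathbb R^k$ must meet in dimension at least $\beta n$.

**Lemma 3.1.2.** *Let $S_1,\dots,S_r\subseteq[n]$, with $r\ge2$, have size $h$ and small pairwise intersections. Then for some $j$ the list $(S_j\cap S_l)_{l\ne j}$ is admissible.*

*Proof.* Let $c_i$ be the number of these sets that contain $i$. By Cauchy–Schwarz,

$$\sum_{j}\sum_{l\ne j}|S_j\cap S_l|=\sum_i c_i^2-rh\ge\frac{r^2h^2}{n}-rh .$$

Hence some $j$ satisfies

$$\sum_{l\ne j}|S_j\cap S_l|\ \ge\ \frac{rh^2}{n}-h\ =\ (r-2)\frac{h^2}{n}+\frac{h(2h-n)}{n}\ \ge\ (r-2)k+\beta n .$$

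It remains to bound the length of the list. The left side is at most $r(k+\delta n)$, so Eq. 2 gives $r(\Delta-\delta)n\le h\le n$. Thus $r\le r_0$. ∎

### 3.2. Clean Subsamples Pass a Test That Depends Only on Their Whitened Gram Matrix

**Definition 3.2.1.** Let $0<\eta\le1/2$. A set $S$ of size $h$ is *$\eta$-regular* for $Y$ if:

1. $\eta E_S\subseteq E_A$ for every large $A\subseteq S$;
2. for every admissible list $A_1,\dots,A_s$ of subsets of $S$, the intersection $\bigcap_l E_{A_l}$ contains a vector of height $\eta$.

Regularity is affine invariant, and depends only on the observations indexed by $S$.

**Proposition 3.2.2.** *There are constants $\eta$ and $\Lambda$, depending only on $\gamma$ and $\varepsilon$, such that the following holds for large $n$. If $X$ has independent $N(0,I)$ columns, then with probability at least $1-e^{-n}$ every set of size $h$ is $\eta$-regular for $X$, and $E_{[n]}\subseteq(\Lambda+1)\mathbb B$.*

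The proof, in Appendix B, applies Lemma 2.2.1. In the isotropic model the intersection of the spans is a uniformly oriented subspace of dimension proportional to $n$. Such a subspace is extremely unlikely to be nearly orthogonal to the height axis.

We fix this $\eta$ from now on.

### 3.3. All Regular Subsamples Agree on a Location

The next statement holds for every dataset, however it was produced.

**Theorem 3.3.1.** *If $Y$ has at least one regular set, then*

$$\mathcal C(Y)=\{t\in\mathbb R^d:\ (1,t)\in\eta^{-2}E_S\ \text{ for every regular }S\}$$

*is nonempty.*

*Proof.* Choose a maximal family $S_1,\dots,S_r$ of regular sets with small pairwise intersections. We first find a vector $v\in\bigcap_lE_{S_l}$ of height $\eta$.

If $r=1$, take $v=(\eta/h)\sum_{i\in S_1}\xi_i$. Its weight vector in Eq. 1 has norm $\eta\sqrt{n/h}\le1$. If $r\ge2$, take $j$ from Lemma 3.1.2. The second regularity condition for $S_j$ gives a vector $v$ of height $\eta$ in

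$$\bigcap_{l\ne j}E_{S_j\cap S_l}\subseteq\bigcap_{l=1}^r E_{S_l}.$$

Now let $S$ be any regular set. By maximality, $S\cap S_l$ is large for some $l$. The first regularity condition for $S_l$ gives

$$\eta v\in\eta E_{S_l}\subseteq E_{S\cap S_l}\subseteq E_S .$$

So $v/\eta$ has height one and belongs to $\eta^{-2}E_S$. ∎

**Proof of Theorem 2.1.1(a).** If $Y$ has no regular set, let $T(Y)$ be the sample mean. Otherwise let $T(Y)$ be the point $t\in\mathcal C(Y)$ that minimizes $(1,t)^\top F_{[n]}^+(1,t)$. The minimizer is unique, since $\mathcal C(Y)$ is compact and convex and the quadratic form is positive definite on the span of the lifted data. The map $T$ is semialgebraic, hence Borel, and it is affine equivariant by Section 2.2.

We may therefore assume that $\mu=0$ and $\Sigma=I$. Suppose the event of Proposition 3.2.2 holds. Any corruption $Y$ agrees with $X$ on some set $S$ of size $h$. This set is regular for $Y$, and $E_S\subseteq(\Lambda+1)\mathbb B$. It follows that $|T(Y)|\le(\Lambda+1)/\eta^2$. ∎

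## 4. Failure Above the Threshold

If $\varepsilon>1/2$, the usual argument applies. Draw half of the columns from $N(\mu_1,I)$ and the rest from $N(\mu_2,I)$, where $|\mu_1-\mu_2|>2R$. An adversary can produce this dataset from either model, so Theorem 2.1.1(b) holds with $p=1/2$.

For the rest of this section we assume $\varepsilon>1-\sqrt\gamma$.

### 4.1. One Dataset Supports Several Incompatible Explanations

Fix integers $r\ge4$ and $2\le a\le r-1$ such that

$$\frac ar>1-\varepsilon,\qquad \theta:=\frac{a(a-1)}{r(r-2)}<\gamma. \tag{3}$$

To obtain them, take $r$ large and $a/r$ close to a point of $(1-\varepsilon,\sqrt\gamma)$.

Let $\nu_1,\dots,\nu_r\in\mathbb R^d$ be the unit vertices of a centered regular simplex. Thus $\langle\nu_j,\nu_l\rangle=-1/(r-1)$ for $j\ne l$, and $\sum_j\nu_j=0$. For each $J\subseteq[r]$ of size $a$, let $P_J$ be the orthogonal projection onto the $a$-dimensional span of $\{\nu_j:j\in J\}$, and put

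$$t_J=\frac{r-1}{r-a}\sum_{j\in J}\nu_j .$$

Then $\langle\nu_j,t_J\rangle=1$ for $j\in J$, and $|t_J|^2=a(r-1)/(r-a)\le r^2$.

Assign each such $J$ as the label $J(i)$ of exactly $\lfloor n/\binom ra\rfloor$ indices $i$. Fewer than $\binom ra$ indices remain unlabeled, and for these we set $Y_i=0$. Given $R>0$, put

$$\tau=\frac{1}{2r\sqrt n},\qquad \sigma=\frac{\tau}{1+R}.$$

For each labeled index, define

$$Y_i=O\Big(\tau t_{J(i)}+\big(I-(1-\sigma)P_{J(i)}\big)g_i\Big). \tag{4}$$

Here $O$ is a Haar distributed orthogonal matrix, the $g_i$ are $N(0,I)$, and all of them are independent.

Let $S_j=\{i:j\in J(i)\}$ and $u_j=O\nu_j$. Since $|S_j|/n\to a/r$, Eq. 3 gives $|S_j|\ge n-m$ for large $n$. The points indexed by $S_j$ lie close to the hyperplane $\langle u_j,y\rangle=\tau$. We compare them with a sample from $N(\mu_{u_j},\Sigma_{u_j})$, where for a unit vector $u$,

$$\mu_u=\tau u,\qquad \Sigma_u=I-(1-\sigma^2)uu^\top .$$

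**Lemma 4.1.1.** *For every $t\in\mathbb R^d$ there is a $j$ with $\|t-\mu_{u_j}\|_{\Sigma_{u_j}}>R$.*

*Proof.* Otherwise $\langle u_j,t\rangle\ge\tau-\sigma R>0$ for every $j$. This contradicts $\sum_ju_j=0$. ∎

### 4.2. Each Explanation Is Statistically Plausible

Fix $j$. Let $\mathbb P_j$ be the law of $(u_j,Y_{S_j})$ under Eq. 4. Let $\mathbb Q_j$ be the law of $(u,X_{S_j})$ when $u$ is uniform on the sphere and, given $u$, the columns of $X$ are independent $N(\mu_u,\Sigma_u)$.

**Proposition 4.2.1.** *For all large $n$ and every $R>0$, the law $\mathbb P_j$ has a density $L$ with respect to $\mathbb Q_j$, and*

$$\mathbb E_{\mathbb Q_j}L^2\le K:=2\,(1-\theta/\gamma)^{-(r-2)^2/2}.$$

The proof is in Appendix C. The bound does not deteriorate as $\sigma\to0$. In that limit each overlap $S_j\cap S_l$ lies in an additional hyperplane. But the overlap has fewer than $d$ points, and any such set lies in many hyperplanes.

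**Proof of Theorem 2.1.1(b).** Fix $T$ and $R$. By Lemma 4.1.1 there is a $j$ such that, under Eq. 4 and with $u=u_j$, the event

$$\mathcal B=\{\|T(Y)-\mu_u\|_{\Sigma_u}>R\}$$

has probability at least $1/r$.

Now draw $u$ uniformly, and draw a clean sample $X$ from $N(\mu_u,\Sigma_u)$. The adversary keeps the columns in $S_j$. It draws the other columns, of which there are at most $m$, from their conditional law under Eq. 4 given $(u_j,Y_{S_j})=(u,X_{S_j})$. Let $\mathbb Q$ be the resulting law of $(u,Y)$.

Both experiments use the same conditional law for the remaining columns. The law of $(u_j,Y)$ under Eq. 4 therefore has density $L$ with respect to $\mathbb Q$. By Cauchy–Schwarz,

$$\frac1r\le\mathbb E_{\mathbb Q}[L\,\mathbf 1_{\mathcal B}]\le\sqrt{K\,\mathbb Q(\mathcal B)} .$$

Hence $\mathbb Q(\mathcal B)\ge p:=1/(r^2K)$, and the same bound holds conditionally on some fixed $u$. ∎

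The argument applies unchanged to randomized estimators, by adjoining their independent randomness to both experiments.

## 5. Discussion

**How much does an unknown covariance cost?** For an outlier fraction $\varepsilon<1/2$, the critical number of samples per dimension is $1/(1-\varepsilon)^2$. Equivariant estimation of the covariance requires $1/(1-2\varepsilon)$, and so do the classical location estimators that are built on it.

| Outlier fraction | Mean (Theorem 2.1.1) | Covariance (Davies, 1987) |
|---|---|---|
| 0.25 | 1.78 | 2 |
| 0.40 | 2.78 | 5 |
| 0.49 | 3.84 | 50 |
| $\to 1/2$ | $\to 4$ | $\to\infty$ |

Between these two sample sizes, the mean can be located to constant accuracy in a metric that no equivariant method can estimate.

**Limitations and further questions.** Our estimator examines exponentially many subsets, and we make no claim about efficient computation. We have not optimized $C$ or $p$, and we do not treat the boundary $\varepsilon=\varepsilon^\star$. The adversary in Section 4 looks at the clean data, so the threshold may be higher for outliers drawn independently of them. Lemma 2.2.1 uses Gaussian rotation invariance, and extending part (a) to other distributions would require a replacement for it.

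## References

Chen, M., Gao, C., and Ren, Z. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

Chen, Z. and Cherapanamjeri, Y. Statistical barriers to affine-equivariant estimation. arXiv:2310.10758, 2023.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Davies, P. L. Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. *Annals of Statistics*, 1987.

Davies, P. L. and Gather, U. Breakdown and groups. *Annals of Statistics*, 2005.

Diakonikolas, I. and Kane, D. M. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.

Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

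Donoho, D. L. and Huber, P. J. The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 1983.

Johnson, S. M. A new upper bound for error-correcting codes. *IRE Transactions on Information Theory*, 1962.

Lopuhaä, H. P. and Rousseeuw, P. J. Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Annals of Statistics*, 1991.

Muirhead, R. J. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*, 2018.

Rousseeuw, P. J. Discussion of "Breakdown and groups". *Annals of Statistics*, 2005.

Steinhardt, J., Charikar, M., and Valiant, G. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

Tyler, D. E. Finite sample breakdown points of projection based multivariate location and scatter statistics. *Annals of Statistics*, 1994.

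Wadia, N. S., Duckworth, D., Schoenholz, S. S., Dyer, E., and Sohl-Dickstein, J. Whitening and second order optimization both make information in the dataset unusable during training, and can reduce or prevent generalization. *ICML*, 2021.

Zhu, B., Jiao, J., and Steinhardt, J. When does the Tukey median work? *ISIT*, 2020.

Zuo, Y. Projection-based affine equivariant multivariate location estimators with the best possible finite sample breakdown point. *Statistica Sinica*, 2004.

## A. Second Moments Allow the Constant Coordinate to Be Made Gaussian

We prove Lemma 2.2.1. Partition $\bigcup_lA_l$ into the nonempty cells $J$ of its Venn diagram. There are at most $2^s$ cells, and $F_{A_l}=\sum_{J\subseteq A_l}F_J$.

Let $g_J$ be the top row of $G_J$, let $Z_J$ consist of its other $d$ rows, and put $\rho_J=|g_J|/\sqrt{|J|}$. Let $\mathcal G$ be the event that $\rho_J\in[1-1/n,1]$ for every cell.

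With $x=|J|/2$, the density of $\rho_J$ is $2x^x\rho^{2x-1}e^{-x\rho^2}/\Gamma(x)$. Stirling's inequality gives $\Gamma(x)\le\sqrt{2\pi/x}\,(x/e)^xe^{1/(12x)}$, and $(1-1/n)^n\ge1/4$. On $[1-1/n,1]$ the density is therefore at least

$$\tfrac12\sqrt{x/(2\pi)}\,e^{-1/6}>\tfrac1{10}.$$

The cells are independent, so $\Pr(\mathcal G)\ge(10n)^{-2^s}$.

Condition on a top row for which $\mathcal G$ holds. Choose orthogonal matrices $O_J$ with $g_JO_J=\rho_J\mathbf 1^\top$, and form

$$\frac{G_JO_J}{\rho_J}=\begin{pmatrix}\mathbf 1^\top\\ Z_JO_J/\rho_J\end{pmatrix}.$$

These blocks make up a lifted dataset whose entries in cell $J$ are independent $N(0,\rho_J^{-2})$. For $\rho\le1$, the $N(0,1)$ density is at most $\rho^{-1}$ times the $N(0,\rho^{-2})$ density. So the probability that $X$ fails $\mathcal P$ is at most $(1-1/n)^{-dn}\le4^d$ times the probability that the new dataset fails it.

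In cell $J$, the unnormalized second moment matrix of the new dataset is $\rho_J^{-2}G_JG_J^\top\succeq G_JG_J^\top$. Its ellipsoids thus contain those of $G$, and if it fails $\mathcal P$ then so does $G$. Averaging over the top row gives

$$\Pr(X\text{ fails})\le4^d\Pr(G\text{ fails}\mid\mathcal G)\le4^d(10n)^{2^s}\Pr(G\text{ fails}).\qquad∎$$

## B. Gaussian Samples Are Regular

We prove Proposition 3.2.2. Put $M=r_0+4$ and $\Lambda=2+\sqrt{2M}$.

### B.1. Three Gaussian Estimates

A standard Gaussian $b\times c$ matrix $Z$ satisfies $\Pr(\|Z\|>\sqrt b+\sqrt c+t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001). For $b,c\le n$ this gives

$$\Pr(\|Z\|>\Lambda\sqrt n)\le e^{-Mn}. \tag{5}$$

For $g\sim N(0,I_c)$ and $0<t\le1$,

$$\Pr(|g|\le t\sqrt n)\le t^c(2\pi)^{-c/2}\operatorname{vol}\{|x|\le\sqrt n\}\le t^ce^{n/2}. \tag{6}$$

The last step holds because the Gaussian density is at least $(2\pi)^{-c/2}e^{-n/2}$ on that ball.

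Suppose now that $b+\delta n\le c\le n$ and $0<\eta_1\le1/2$. The unit sphere of $\mathbb R^b$ has an $(\eta_1/\Lambda)$-net of size at most $(3\Lambda/\eta_1)^b$. If $\|Z\|\le\Lambda\sqrt n$ and $s_{\min}(Z)<\eta_1\sqrt n$, then some net point $w$ has $|Z^\top w|\le2\eta_1\sqrt n$. By Eq. 6 this has probability at most $(6\Lambda)^ne^{n/2}\eta_1^{\delta n}$. We fix $\eta_1$, independently of $n$, so that this is at most $e^{-Mn}$. Then

$$\Pr(s_{\min}(Z)<\eta_1\sqrt n)\le2e^{-Mn}. \tag{7}$$

### B.2. The Isotropic Model

If $A$ is large, Eq. 7 shows that, except with probability $2e^{-Mn}$,

$$\eta_1\mathbb B\subseteq\tilde E_A. \tag{8}$$

Next fix an admissible list $A_1,\dots,A_s$. Choose deterministic subsets $A_l'\subseteq A_l$ of size $\min\{|A_l|,\lfloor k-\delta n\rfloor\}$. Each $A_l$ is small, so at most $2\delta n+1$ of its elements are removed. Let $U_l$ be the column span of $G_{A'_l}$, and let $U=\bigcap_lU_l$. Almost surely, for large $n$,

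$$\dim U\ge\sum_l|A_l'|-(s-1)k\ge\beta n-r_0(2\delta n+1)\ge\delta n .$$

Apply Eq. 7 to the matrices $G_{A_l'}^\top$. Except with probability $2r_0e^{-Mn}$, every $\tilde E_{A_l}$ contains $\eta_1(\mathbb B\cap U_l)$, and hence contains $\eta_1(\mathbb B\cap U)$.

Let $e_0$ be the unit vector along the height axis, and let $P_U$ be the orthogonal projection onto $U$. The law of $U$ is rotation invariant. So $|P_Ue_0|$ has the law of $|P_Ug|/|g|$, for an independent $g\sim N(0,I_k)$. For $\eta_2\le1/\Lambda$, Eqs. 5 and 6 give

$$\Pr(|P_Ue_0|<\eta_2)\le e^{-Mn}+(\eta_2\Lambda)^{\delta n}e^{n/2}.$$

We fix $\eta_2$ so that this is at most $2e^{-Mn}$. The vector $\eta_1P_Ue_0/|P_Ue_0|$ has height $\eta_1|P_Ue_0|$. Thus, except with probability $(2r_0+2)e^{-Mn}$,

$$\bigcap_l\tilde E_{A_l}\ \text{ contains a vector of height at least }\eta_1\eta_2. \tag{9}$$

### B.3. Transfer to the Lifted Sample

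The properties in Eqs. 8 and 9 are preserved by enlarging the ellipsoids, so Lemma 2.2.1 applies to them. Its factor is at most $5^n$ for large $n$. There are at most $(r_0+1)2^{r_0n}$ large sets and admissible lists in total. Therefore all of these properties hold for the ellipsoids of $X$, and $\|X\|\le\Lambda\sqrt n$, except with probability at most

$$(r_0+1)2^{r_0n}\,5^n\,(2r_0+2)e^{-Mn}+e^{-Mn}\le e^{-n}$$

for large $n$.

On this event $E_{[n]}\subseteq(\Lambda+1)\mathbb B$. Put

$$\eta=\min\{1/2,\ \eta_1/(\Lambda+1),\ \eta_1\eta_2\}.$$

For large $A\subseteq S$ we have $\eta E_S\subseteq\eta_1\mathbb B\subseteq E_A$, which is the first regularity condition. Scaling down the vector in Eq. 9 gives the second. ∎

## C. A Random Rotation Hides the Overlaps

We prove Proposition 4.2.1. Fix $j$, and put $D=d-1$, $q=r-2$ and $\lambda=1-\sigma^2\ge3/4$. Identify $\nu_j^\perp$ with $\mathbb R^D$. Let $V$ be the $q$-dimensional space $\operatorname{span}(\nu_1,\dots,\nu_r)\cap\nu_j^\perp$, and let $P$ be the orthogonal projection onto it.

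### C.1. Reduction to the Orthogonal Complement

For $i\in S_j$, write

$$P_{J(i)}=\nu_j\nu_j^\top+Q_i,\qquad \tau t_{J(i)}=\tau\nu_j+v_i .$$

Then $Q_i$ is a projection of rank $a-1$ with range in $V$. The vector $v_i$ lies in that range, and $|v_i|\le\tau r$.

Permutations of the vertices other than $\nu_j$ act on $V$ by the standard representation of the symmetric group, which is irreducible. The symmetric operator $\sum_{i\in S_j}Q_i$ commutes with this action, so it is a scalar on $V$. Taking traces,

$$\sum_{i\in S_j}Q_i=\kappa P,\qquad \kappa=\frac{|S_j|(a-1)}{r-2},\qquad \frac\kappa D\to\frac\theta\gamma<1. \tag{10}$$

Write $O=O_uW$. Here $O_u$ is a measurable choice of an orthogonal map sending $\nu_j$ to $u=u_j$, and $W$ is Haar distributed on the stabilizer of $\nu_j$, independently of $u$.

Condition on $u$ and apply $O_u^\top$ to the data. Under both $\mathbb P_j$ and $\mathbb Q_j$, the components along $\nu_j$ are independent $N(\tau,\sigma^2)$ variables, independent of the remaining components. Under $\mathbb Q_j$, the remaining components $x_i\in\mathbb R^D$ are independent standard Gaussians. Under $\mathbb P_j$, they are independent given $W$, with laws $N(Wv_i,\,I-\lambda WQ_iW^\top)$.

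Let $\ell_{Q,v}$ be the density of $N(v,I-\lambda Q)$ with respect to $N(0,I)$. We have shown that

$$L=\mathbb E_W\prod_{i\in S_j}\ell_{WQ_iW^\top,\,Wv_i}(x_i). \tag{11}$$

### C.2. The Contribution of One Observation

For a projection $Q$ and a vector $v$ in its range, completing the square gives

$$\ell_{Q,v}(x)=\sigma^{-\operatorname{rank}Q}\exp\Big(\frac{|v|^2}{2\lambda}-\frac{\lambda}{2\sigma^2}\big|Q(x-v/\lambda)\big|^2\Big).$$

Consider the integral of $\ell_{Q,v}\ell_{Q',v'}$ against $N(0,I)$. Apart from constant factors, the integrand is the exponential of minus a sum of three nonnegative quadratics. Moving all of their centers to the origin leaves the Hessian of the sum unchanged and makes its minimum zero, so it can only increase the integral. Evaluating the centered Gaussian integral gives

$$\mathbb E\,\ell_{Q,v}\ell_{Q',v'}\le\exp\Big(\frac{|v|^2+|v'|^2}{2\lambda}\Big)\det(I-\lambda^2QQ')^{-1/2}.$$

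Square Eq. 11, using two independent rotations. Their relative rotation is again Haar distributed, and we denote it by $W$. Since $n\tau^2r^2/\lambda\le1/3$,

$$\mathbb E_{\mathbb Q_j}L^2\le e^{1/3}\,\mathbb E_W\prod_{i\in S_j}\det\big(I-\lambda^2Q_iWQ_iW^\top Q_i\big)^{-1/2}. \tag{12}$$

### C.3. All Observations Are Controlled by One Determinant

Let $H$ be the compression of $I-WPW^\top$ to $V$. It is almost surely positive definite when $D\ge2q$. Since $\lambda^2Q_i\preceq P$, the $i$th determinant in Eq. 12 is at least the determinant of the compression $H_i$ of $H$ to the range of $Q_i$.

Let $w_1,\dots,w_{a-1}$ be an orthonormal eigenbasis of $H_i$. By Jensen's inequality,

$$\log\det H_i=\sum_b\log\langle w_b,Hw_b\rangle\ge\sum_b\langle w_b,(\log H)w_b\rangle=\operatorname{tr}(Q_i\log H).$$

Summing over $i$ and using Eq. 10, we obtain

$$\mathbb E_{\mathbb Q_j}L^2\le e^{1/3}\,\mathbb E(\det H)^{-\kappa/2}. \tag{13}$$

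The right side does not depend on $R$.

### C.4. The Determinant Has a Bounded Negative Moment

Let $Z$ be a standard Gaussian $D\times q$ matrix, and let $Z'$ consist of its last $D-q$ rows. We use two standard facts (Muirhead, 1982):

- The matrix $Z(Z^\top Z)^{-1/2}$ is a uniformly distributed orthonormal frame, independent of $Z^\top Z$.
- The determinant of $Z^\top Z$ is distributed as a product of independent variables $\chi^2_D,\chi^2_{D-1},\dots,\chi^2_{D-q+1}$.

By the first fact, $\det H$ has the law of $\det(Z'^\top Z')/\det(Z^\top Z)$, and this ratio is independent of its denominator. For $N>\kappa$, put

$$\psi(N)=\mathbb E(\chi_N^2)^{-\kappa/2}=2^{-\kappa/2}\,\frac{\Gamma((N-\kappa)/2)}{\Gamma(N/2)}.$$

For large $n$ we have $\kappa<D-2q+1$. The second fact, applied to $Z$ and to $Z'$, then gives

$$\mathbb E(\det H)^{-\kappa/2}=\frac{\mathbb E\det(Z'^\top Z')^{-\kappa/2}}{\mathbb E\det(Z^\top Z)^{-\kappa/2}}=\prod_{b=0}^{q-1}\frac{\psi(D-q-b)}{\psi(D-b)} .$$

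The integer $q$ is fixed, and $\Gamma(x+q/2)/\Gamma(x)\sim x^{q/2}$ as $x\to\infty$. By Eq. 10, each of the $q$ factors tends to $(1-\theta/\gamma)^{-q/2}$. Since $e^{1/3}<2$, Eq. 13 gives

$$\mathbb E_{\mathbb Q_j}L^2\le2\,(1-\theta/\gamma)^{-q^2/2}$$

for all large $n$. ∎
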